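# A Size-Independent Global Convergence Rate for Kohn–Sham Eigenvalue Problems with a Gap at the Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discretized Kohn–Sham eigenvalue problem at zero temperature with unscreened Coulomb interaction. We assume that a solution has eigenvalue gap at least $\delta$, that the non-Coulomb part of the Hamiltonian has Lipschitz constant $\sigma<\delta$, and that its off-diagonal entries satisfy a locality bound with constant $\omega$. Given these numbers, we construct a self-consistent field (SCF) iteration that converges linearly from every initial guess. A step consists of one Hermitian eigenproblem and one semilinear Poisson equation. For fixed $\sigma/\delta$, a randomized version halves its root-mean-square error bound in $O(1+\omega/\delta)$ expected steps, whatever the size of the system. A deterministic version loses a factor $\log(2+\omega/\delta)$. We show that the order $\omega/\delta$ is optimal among methods that combine earlier residuals and stay near the solution. We also show that, for large periodic systems with densities bounded away from $0$ and $1$, mixing with any fixed positive definite preconditioner either has a two-cycle or is slow.

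**Keywords.** Nonlinear eigenvalue problem, self-consistent field iteration, charge sloshing, trace inequality

**AMS subject classifications.** 15A42, 65F15, 65H17, 90C25

## 1 Introduction

Discretized Kohn–Sham models lead to the eigenvector-dependent nonlinear eigenvalue problem (NEPv)

$$H(V)V=V\Lambda,\qquad H(V)=A(P)+\operatorname{Diag}\big(M^\dagger(\operatorname{diag}P-b)\big),\qquad P=VV^{\rm H}. \tag{1.1}$$

Here $V\in\mathbb C^{n\times k}$ has orthonormal columns, $1\le k<n$, and $\Lambda$ must carry the $k$ smallest eigenvalues of $H(V)$. The second term of $H(V)$ is the Coulomb potential. The matrix $M$, typically a discrete Laplacian, is real symmetric positive semidefinite with null space $\operatorname{span}\{\mathbf 1\}$. The background charge $b\in\mathbb R^n$ satisfies $\mathbf 1^{\rm T}b=k$. The Hermitian matrix $A(P)$ contains the kinetic, ionic and exchange-correlation terms, and is defined on $\mathcal D=\{P:0\preceq P\preceq I\}$.

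Cai, Zhang, Bai and Li [5], improving on [17, 25], proved that the plain SCF iteration converges globally if the gap at every iterate is large compared with the Lipschitz constant of $H$. They noted that uniform gap conditions are hard to check, and asked about accelerated iterations. Their condition also restricts the size of the system. The Lipschitz bound contains $\|M^\dagger\|_2$, which grows like the square of the diameter, whereas the gap of a material stays bounded.

This dependence on size, known as charge sloshing, remains in later work. The step sizes in the global analysis of damped SCF in [18] depend on $\|M^\dagger\|_2$. Sharp local rates are given in [2, 6], and Anderson acceleration for NEPv is studied in [19]. At positive temperature, Levitt [14] proved size-independent convergence of Kerker's iteration [12] for small defects in a crystal. Cai and Lindsey [4] obtained nearly dimension-independent sublinear bounds for the Hartree model, in terms of the row sums of the interaction matrix. For insulators, linearization at the solution predicts a size-independent rate [9, 11, 16]. That argument is local, because a weak field across a large sample closes the gap.

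We work under three assumptions.

**(A1)** NEPv (1.1) has a solution $V_*$ with $\lambda_{k+1}(H(V_*))-\lambda_k(H(V_*))\ge\delta>0$.

**(A2)** For some $\sigma<\delta$, $\|A(P)-A(P')\|_{\rm F}\le\sigma\|P-P'\|_{\rm F}$ on $\mathcal D$.

**(A3)** For all $P\in\mathcal D$ and $u\in\mathbb R^n$,

$$\min\Big\{\sum_{x,y}|A(P)_{xy}|(u_x-u_y)^2,\ \frac1\delta\sum_{x,y}|A(P)_{xy}|^2(u_x-u_y)^2\Big\}\le\omega^2\,u^{\rm T}Mu .$$

No gap is assumed away from $V_*$, and the Coulomb term need not be small. For example, if $M$ is any connected weighted graph Laplacian and $A(P)-M/2$ is diagonal, then (A3) holds with $\omega=1$.

Our main result, Theorem 2, is that under (A1)–(A3) a suitable SCF iteration converges to $V_*$ from every start. Its randomized version reduces the root-mean-square error bound by a factor $\varepsilon$ with

$$O\big((1+\omega/\delta)\log(1/\varepsilon)\big) \tag{1.2}$$

eigendecompositions in expectation. The implied constant depends only on $\sigma/\delta$. We know of no published size-independent global rate for an SCF iteration for this zero-temperature problem.

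Two lower bounds accompany this result. Theorem 3 shows that the order (1.2) cannot be improved by Anderson, Pulay or Broyden mixing of the potential, as long as the iterates stay near the solution. Theorem 4 shows that, for large periodic systems with densities bounded away from $0$ and $1$, no fixed positive definite preconditioner gives both global convergence and a size-independent rate.

The basic step shifts the local density of states rigidly at each site and solves the resulting semilinear Poisson equation. This idea comes from the predictor-corrector method of Trellakis et al. [24] and the quantum adiabatic approximation of [1, 13]. Its linearization is essentially the preconditioner of Herbst and Levitt [11]. Our main tool, Theorem 1, is a dimension-free bound on the error of this approximation for potentials of any amplitude. We combine it with the dual functional of Nier [21], the accelerated proximal point method [10, 15], and the randomized debiasing of Carmon et al. [8].

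Section 2 collects preliminaries and section 3 proves the error bound. Section 4 presents and analyzes the iteration. Section 5 contains the lower bounds, section 6 the applications, and section 7 concluding remarks.

**Notation.** The vector of ones is $\mathbf 1$, and $e_x$ is a coordinate vector. $\operatorname{Diag}u$ is the diagonal matrix formed from $u$, and $\operatorname{diag}P$ is the diagonal of $P$. Eigenvalues are numbered in increasing order. We write $t_+=\max\{t,0\}$ and

$$\|u\|_M^2=u^{\rm T}Mu,\qquad \mathcal N_H(u)^2=\sum_{x,y}|H_{xy}|(u_x-u_y)^2 .$$

The seminorm $\|\cdot\|_M$ is a Euclidean norm on vectors modulo $\mathbf 1$. The quantity $\mathcal N_H$ does not depend on the diagonal of $H$.

## 2 Preliminaries

**Canonical angles.** If $P=VV^{\rm H}$ and $P'=V'V'^{\rm H}$, then $\|\sin\Theta(V,V')\|_{\rm F}=\|P-P'\|_{\rm F}/\sqrt2$ and $\|\sin\Theta(V,V')\|_2=\|P-P'\|_2$.

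**An occupation function.** Fix an even $C^\infty$ probability density $p$ with compact support in $(-\frac12,\frac12)$ and $\max p\le2/(1+\sigma/\delta)$. This is possible because $\sigma<\delta$, and the choice depends only on $\sigma/\delta$. Put

$$F(\lambda)=\int(\delta t-\lambda)_+\,p(t)\,dt,\qquad f=-F',\qquad \ell=\frac2{\delta+\sigma},\qquad \beta=\max_{0\le r\le3}\|p^{(r)}\|_\infty\ge1 .$$

Then $F''(\lambda)=p(\lambda/\delta)/\delta$. Thus $F$ is convex, and $f$ decreases from $1$ to $0$ with Lipschitz constant at most $\ell$. Also $F(\lambda)\ge(-\lambda)_+$, with equality on a neighborhood of $\{|\lambda|\ge\delta/2\}$. The smoothing therefore fits inside the gap and will not change the solution.

**Trace functions.** On Hermitian matrices, $\operatorname{tr}F(H)$ is convex with gradient $-f(H)$, and $\|f(H)-f(H')\|_{\rm F}\le\ell\|H-H'\|_{\rm F}$. In an eigenbasis of $H$, the derivative of $F(H)$ acts by entrywise multiplication with the divided differences of $F$. See [3] for these standard facts. Since $F(\lambda)\ge(-\lambda)_+$,

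$$\operatorname{tr}F(H)\ge-\operatorname{tr}(PH)\qquad\text{for all }P\in\mathcal D. \tag{2.1}$$

**The sum rule.** The next identity is the classical $f$-sum rule, which also underlies IMS localization [23].

**Lemma 1.** *Let $B$ be Hermitian with orthonormal eigenpairs $(\lambda_i,z_i)$. Let $g$ be a bounded real function and $X=\operatorname{Diag}w$ with $w\in\mathbb R^n$. Then*

$$\sum_{i,j}(\lambda_i-\lambda_j)\big(g(\lambda_i)-g(\lambda_j)\big)|z_i^{\rm H}Xz_j|^2
=2\operatorname{tr}\big((X^2B-XBX)g(B)\big)
=\sum_{x,y}B_{xy}(w_x-w_y)^2g(B)_{yx}.$$

*In particular, this number has modulus at most $\|g\|_\infty\,\mathcal N_B(w)^2$.*

*Proof.* Evaluate $\operatorname{tr}\big((X^2B+BX^2-2XBX)g(B)\big)$ in the eigenbasis and in the coordinate basis. Then use $|g(B)_{yx}|\le\|g\|_\infty$. □

**Lemma 2.** *Let $B,B'$ be Hermitian with $B-B'$ diagonal. Let $X=\operatorname{Diag}\chi$ be real, with $XBX=XB'X$. Then*

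$$\big|\operatorname{tr}X^2F(B')-\operatorname{tr}X^2F(B)\big|\le\tfrac12\mathcal N_B(\chi)^2 .$$

*Proof.* Let $(\lambda_i',z_i')$ and $(\lambda_j,z_j)$ be the eigenpairs of $B'$ and $B$. Sum the inequalities $F(\lambda_i')-F(\lambda_j)\ge F'(\lambda_j)(\lambda_i'-\lambda_j)$ with weights $|z_i'^{\rm H}Xz_j|^2$. This gives

$$\operatorname{tr}X^2F(B')-\operatorname{tr}X^2F(B)\ge\operatorname{tr}\big((XB'X-X^2B)F'(B)\big).$$

Since $XB'X=XBX$ and $|F'|\le1$, Lemma 1 bounds the right side below by $-\frac12\mathcal N_B(\chi)^2$. Now exchange $B$ and $B'$. □

## 3 The error of a rigid shift

Suppose a potential $u$ is added to $H$. The rigid-shift approximation computes the contribution of site $x$ as if the potential were equal to $u_x$ everywhere. It is exact if $u$ is constant or $H$ is diagonal. In general its error is controlled by the differences of $u$ alone.

**Theorem 1.** *For every Hermitian $H\in\mathbb C^{n\times n}$ and every $u\in\mathbb R^n$,*

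$$\Big|\operatorname{tr}F(H+\operatorname{Diag}u)-\sum_xF(H+u_xI)_{xx}\Big|
\le\frac{20\beta}{\delta^2}\min\Big\{\mathcal N_H(u)^2,\ \frac1\delta\sum_{x,y}|H_{xy}|^2(u_x-u_y)^2\Big\}. \tag{3.1}$$

*Proof.* Replacing $H,u$ by $H/\delta,u/\delta$, we may assume $\delta=1$, so that $F''=p$. Write $\mathcal N=\mathcal N_H$.

*Step 1: interpolation.* For $m\in\mathbb R$ and $v,\chi\in\mathbb R^n$, let $B_t=H+mI+t\operatorname{Diag}v$ and

$$\Phi(t)=\sum_x\chi_x^2\,F\big(B_t+(1-t)v_xI\big)_{xx},\qquad0\le t\le1 .$$

Fix $t$ and put $s=1-t$. Let $(\lambda_i,z_i)$ be the eigenpairs of $B_t$, and write $\langle w\rangle_{ij}=z_i^{\rm H}(\operatorname{Diag}w)z_j$. We claim that

$$\Phi'(t)=\sum_x\chi_x^2\sum_{i,j}\langle v\rangle_{ij}\langle e_x\rangle_{ji}\,T_{ij}(sv_x), \tag{3.2}$$

where

$$T_{ij}(c)=\int_0^1F'\big(c+r\lambda_i+(1-r)\lambda_j\big)\,dr-\frac{F'(c+\lambda_i)+F'(c+\lambda_j)}2 .$$

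Indeed, the matrix in the $x$th term of $\Phi$ has derivative $\operatorname{Diag}v-v_xI$. The direction $\operatorname{Diag}v$ produces the divided difference of $F$, which is the integral above. The direction $v_xI$ produces $v_xY_{xx}$ with $Y=F'(B_t+sv_xI)$. Writing $v_xY_{xx}=\frac12\big(Y\operatorname{Diag}v+(\operatorname{Diag}v)Y\big)_{xx}$ gives the second part of $T_{ij}$.

*Step 2: the second bound.* Take $m=0$, $v=u$ and $\chi=\mathbf 1$. The left side of (3.1) is then $|\Phi(1)-\Phi(0)|$. The error formula for the trapezoidal rule gives

$$T_{ij}(c)=-\frac{(\lambda_i-\lambda_j)^2}2\int_0^1r(1-r)\,p'\big(c+r\lambda_i+(1-r)\lambda_j\big)\,dr .$$

Insert $p(\lambda)=\int\hat p(\tau)e^{\mathrm i\tau\lambda}d\tau$. The sum over $x$ in (3.2) then produces $\langle w\rangle_{ji}$ with $w_x=e^{\mathrm i\tau su_x}$, and $|w_x-w_y|\le|\tau||u_x-u_y|$. For any complex vector $w$,

$$\sum_{i,j}(\lambda_i-\lambda_j)^2|\langle w\rangle_{ij}|^2=\big\|[B_t,\operatorname{Diag}w]\big\|_{\rm F}^2=\sum_{x,y}|H_{xy}|^2|w_x-w_y|^2 .$$

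By the Cauchy–Schwarz inequality,

$$|\Phi'(t)|\le\frac1{12}\int\tau^2|\hat p(\tau)|\,d\tau\ \sum_{x,y}|H_{xy}|^2(u_x-u_y)^2 .$$

Cauchy–Schwarz with the weight $1+\tau^2$, followed by Plancherel's identity, bounds the integral by $\big(\frac12\|p''\|_{L^2}^2+\frac12\|p'''\|_{L^2}^2\big)^{1/2}\le\beta$. This proves the second bound.

*Step 3: potentials of bounded amplitude.* Now let $v\in[-1,1]^n$ and $\chi_x=\cos(\pi v_x/2)$, with $m$ arbitrary. We show that

$$|\Phi(1)-\Phi(0)|\le\tfrac{35}4\,\beta\,\mathcal N(v)^2 . \tag{3.3}$$

Let $a\in\{0,1,2\}$, $|c|\le1$ and $d=|\lambda_i-\lambda_j|$. The derivative $T^{(a)}_{ij}(c)$ is the trapezoidal error for the mean of $F^{(a+1)}$ over an interval of length $d$. Its modulus is therefore at most $\beta\min\{d^2/12,d/4\}$. It vanishes unless the interval between $\lambda_i$ and $\lambda_j$ meets $[-\frac32,\frac32]$.

Let $g(\lambda)$ be the point of $[-\frac52,\frac52]$ nearest to $\lambda$. In the nonvanishing case, $|g(\lambda_i)-g(\lambda_j)|\ge\min\{d,1\}$. Hence in all cases

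$$|T_{ij}^{(a)}(c)|\le\tfrac\beta4(\lambda_i-\lambda_j)\big(g(\lambda_i)-g(\lambda_j)\big).$$

Cauchy–Schwarz and Lemma 1 now give, for every $w\in\mathbb R^n$,

$$\Big|\sum_{i,j}\langle v\rangle_{ij}\langle w\rangle_{ji}T^{(a)}_{ij}(c)\Big|\le\tfrac58\,\beta\,\mathcal N(v)\,\mathcal N(w). \tag{3.4}$$

To separate $x$ from $i,j$ in (3.2), use Taylor's formula

$$T_{ij}(sv_x)=T_{ij}(-1)+(sv_x+1)T_{ij}'(-1)+\int_{-1}^1(sv_x-c)_+T_{ij}''(c)\,dc .$$

This leads to sums of the form (3.4) in which $w_x$ equals $\chi_x^2$, $(sv_x+1)\chi_x^2$ or $(sv_x-c)_+\chi_x^2$. As functions of $v_x\in[-1,1]$, these have Lipschitz constants at most $\pi/2$, $1+\pi$ and $1+\pi$. In each case $\mathcal N(w)$ is at most that constant times $\mathcal N(v)$. Since $\pi/2+3(1+\pi)<14$, we obtain $|\Phi'(t)|\le\frac{35}4\beta\,\mathcal N(v)^2$, and (3.3) follows.

*Step 4: slicing the range of $u$.* For $m\in\mathbb Z$, let $v^m_x$ be the point of $[-1,1]$ nearest to $u_x-m$. Put $\chi^m_x=\cos(\pi v^m_x/2)$ and $X_m=\operatorname{Diag}\chi^m$. Only the finitely many $m$ with $X_m\ne0$ will be used. We have $\sum_mX_m^2=I$, and $m+v_x^m=u_x$ whenever $\chi_x^m\neq0$.

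The intervals $[m-1,m+1]$ cover the line twice, so $\sum_m|v_x^m-v_y^m|\le2|u_x-u_y|$. Each term of this sum is at most $|u_x-u_y|$. Therefore

$$\sum_m\mathcal N(v^m)^2\le2\,\mathcal N(u)^2 . \tag{3.5}$$

Let $\Phi_m$ be the function of Step 1 for $m,v^m,\chi^m$. Then $\sum_m\Phi_m(0)=\sum_xF(H+u_xI)_{xx}$. By Lemma 2,

$$\big|\operatorname{tr}X_m^2F(H+\operatorname{Diag}u)-\Phi_m(1)\big|\le\tfrac12\mathcal N(\chi^m)^2\le\tfrac{\pi^2}8\mathcal N(v^m)^2 .$$

Add (3.3), sum over $m$, and use (3.5) with $\frac{\pi^2}8+\frac{35}4\beta\le10\beta$. This proves the first bound. □

## 4 The SCF iteration and its convergence

### 4.1 The iteration

Freeze $A$ at a value $W=A(P)$. The dual functional for the potential $\varphi\in\mathbb R^n$ is

$$G_W(\varphi)=\operatorname{tr}F(W+\operatorname{Diag}\varphi)+b^{\rm T}\varphi+\tfrac12\|\varphi\|_M^2 .$$

The constant component of $\varphi$ plays the role of the chemical potential. Set

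$$\theta=1+40\beta\,\omega^2/\delta^2 .$$

Given an input potential $\psi$, let $(\lambda_i,z_i)$ be the eigenpairs of $W+\operatorname{Diag}\psi$. For a weight $\kappa\ge0$ and a center $w\in\mathbb R^n$, define

$$U(\varphi)=\sum_{x,i}|z_i(x)|^2F(\lambda_i+\varphi_x-\psi_x)+b^{\rm T}\varphi+\tfrac12\|\varphi\|_M^2+\tfrac\theta2\|\varphi-\psi\|_M^2+\tfrac\kappa2\|\varphi-w\|_M^2 . \tag{4.1}$$

The first terms of $G_W$ and $U$ are at least $(-\operatorname{tr}W-\mathbf 1^{\rm T}\varphi)_+$. Since $0<k<n$, both functions are coercive. Let $\mathcal S(\psi;W,\kappa,w)$ be the minimizer of $U$ of least Euclidean norm. It solves the semilinear Poisson equation

$$\big[M\big((1+\theta+\kappa)\varphi-\theta\psi-\kappa w\big)\big]_x=\sum_i|z_i(x)|^2f(\lambda_i+\varphi_x-\psi_x)-b_x .$$

The nonlinearity is a monotone scalar function at each site. Thus one evaluation of $\mathcal S$ requires one eigendecomposition.

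The remaining parameters are

$$\gamma=\frac1{\sqrt{1+16\theta}},\qquad \eta=\frac{1-\sigma\ell}8,\qquad K=\Big\lceil\frac2\gamma\log\frac2{\eta^2}\Big\rceil .$$

**Algorithm 1** (deterministic version D, randomized version R)

**Input:** $P_0\in\mathcal D$ with $\operatorname{tr}P_0=k$, and the numbers $\delta,\sigma,\omega$.

1. Set $W_0=A(P_0)$ and $\varphi_0=\mathcal S\big(M^\dagger(\operatorname{diag}P_0-b);W_0,0,0\big)$.
2. For $j=0,1,\dots$, set $\varphi=z=\varphi_j$ and perform steps 3 and 4. We call this a *cycle*.
3. Repeat $K$ times:
   - Set $w=(\varphi+\gamma z)/(1+\gamma)$ and $\psi_0=w$. Compute $\psi_{i+1}=\mathcal S(\psi_i;W_j,16\theta,w)$ as far as needed below.
   - In version D, set $\tilde\psi=\psi_m$ with $m=\lceil\log_{16}(8/\gamma)\rceil$.
   - In version R, draw $m\ge1$ independently with probability $2^{-m}$, and set $\tilde\psi=\psi_1+2^m(\psi_{m+1}-\psi_m)$.
   - Update $z\leftarrow\varphi+(\tilde\psi-\varphi)/\gamma$, and then $\varphi\leftarrow\psi_1$.
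4. Set $\varphi_{j+1}=\varphi$, $P_{j+1}=f(W_j+\operatorname{Diag}\varphi)$ and $W_{j+1}=A(P_{j+1})$. Let $V_{j+1}$ hold orthonormal eigenvectors for the $k$ smallest eigenvalues of $W_j+\operatorname{Diag}\varphi$.

Expectations below can be ignored for version D.

### 4.2 Progress within a cycle

In this subsection we assume (A3), fix $W=A(P)$, and write $G=G_W$.

**Lemma 3.** *Let $J=G+\frac\kappa2\|\cdot-w\|_M^2$ and $\psi'=\mathcal S(\psi;W,\kappa,w)$. For every $\varphi$,*

$$J(\psi')+\tfrac{1+\theta+\kappa}2\|\psi'-\varphi\|_M^2\le J(\varphi)+\theta\|\psi-\varphi\|_M^2 . \tag{4.2}$$

*If $\kappa=16\theta$ and $\psi_\infty$ minimizes $J$, then $\|\psi'-\psi_\infty\|_M\le\frac14\|\psi-\psi_\infty\|_M$.*

*Proof.* Apply Theorem 1 with $H=W+\operatorname{Diag}\psi$ and $u=\varphi-\psi$. By (A3), the error in (3.1) is at most $\frac\theta2\|u\|_M^2$. Hence

$$J(\varphi)\le U(\varphi)\le J(\varphi)+\theta\|\varphi-\psi\|_M^2 . \tag{4.3}$$

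The function $U$ is $(1+\theta+\kappa)$-strongly convex with respect to $\|\cdot\|_M$ and is minimized at $\psi'$. This gives (4.2). For the last assertion, take $\varphi=\psi_\infty$ and use $J(\psi')\ge J(\psi_\infty)+\frac{1+\kappa}2\|\psi'-\psi_\infty\|_M^2$. □

**Lemma 4.** *Conditionally on the state at the beginning of cycle $j$, and with $W=W_j$,*

$$\mathbb E\,G(\varphi_{j+1})-\min G\le\eta^2\big(G(\varphi_j)-\min G\big).$$

*Proof.* Let $\bar\varphi$ minimize $G$, let $\kappa=16\theta$, and put

$$\mathcal E=G(\varphi)-G(\bar\varphi)+\tfrac12\|z-\bar\varphi\|_M^2 .$$

Consider one repetition of step 3, with $J$ and $\psi_\infty$ as in Lemma 3. Put

$$d=\|w-\psi_\infty\|_M,\qquad z_\infty=\varphi+(\psi_\infty-\varphi)/\gamma,\qquad \xi=(1-\gamma)\varphi+\gamma\bar\varphi .$$

By Lemma 3, $\|\psi_i-\psi_\infty\|_M\le4^{-i}d$ and $J(\psi_1)\le J(\psi_\infty)+\theta d^2$. In particular $\|\psi_1-w\|_M\ge\frac34d$, so

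$$G(\psi_1)\le J(\psi_\infty)-\tfrac72\theta d^2 .$$

Since $\xi-\psi_\infty=\gamma(\bar\varphi-z_\infty)$ and $(1+\kappa)\gamma^2=1$, strong convexity of $J$ gives

$$J(\psi_\infty)+\tfrac12\|z_\infty-\bar\varphi\|_M^2\le J(\xi).$$

Next, $\xi-w=\gamma\big(\bar\varphi-\frac{\gamma\varphi+z}{1+\gamma}\big)$ and $\kappa\gamma^2=1-\gamma^2$. The two terms of $J(\xi)$ therefore satisfy

$$\tfrac\kappa2\|\xi-w\|_M^2\le\tfrac{1-\gamma}2\big(\gamma\|\varphi-\bar\varphi\|_M^2+\|z-\bar\varphi\|_M^2\big),$$

$$G(\xi)\le(1-\gamma)G(\varphi)+\gamma G(\bar\varphi)-\tfrac{\gamma(1-\gamma)}2\|\varphi-\bar\varphi\|_M^2 .$$

Combining the last four inequalities yields

$$G(\psi_1)-G(\bar\varphi)+\tfrac12\|z_\infty-\bar\varphi\|_M^2+\tfrac72\theta d^2\le(1-\gamma)\mathcal E . \tag{4.4}$$

The new value of $z$ is $z_\infty+(\tilde\psi-\psi_\infty)/\gamma$, and $1/(2\gamma^2)\le17\theta/2$.

In version R, telescoping gives $\mathbb E\tilde\psi=\psi_\infty$ modulo $\mathbf 1$. Also $\|\tilde\psi-\psi_1\|_M\le2^m\cdot\frac54\,4^{-m}d\le\frac58d$, so the variance of $\tilde\psi$ is at most $\frac{25}{64}d^2$. Since $\frac{17}2\cdot\frac{25}{64}<\frac72$, (4.4) gives $\mathbb E\,\mathcal E_{\rm new}\le(1-\gamma)\mathcal E$.

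In version D, Young's inequality gives

$$\tfrac12\|z_{\rm new}-\bar\varphi\|_M^2\le\big(1+\tfrac\gamma2\big)\tfrac12\|z_\infty-\bar\varphi\|_M^2+\big(1+\tfrac2\gamma\big)\tfrac{17}2\theta\,16^{-m}d^2 .$$

The last term is at most $\frac{51}{16}\theta d^2\le\frac72\theta d^2$. By (4.4), $\mathcal E_{\rm new}\le(1+\gamma/2)(1-\gamma)\mathcal E$.

In both versions $\mathcal E$ contracts in expectation by a factor of at most $1-\gamma/2$. Initially $\mathcal E\le2(G(\varphi_j)-\min G)$, by strong convexity. The choice of $K$ completes the proof. □

### 4.3 Global convergence

Write $P_*=V_*V_*^{\rm H}$ and $\rho_*=\operatorname{diag}P_*$. With $\rho_0=\operatorname{diag}P_0$, we measure the initial error by

$$D_0^2=\|P_0-P_*\|_{\rm F}^2+\frac\theta\delta(\rho_0-\rho_*)^{\rm T}M^\dagger(\rho_0-\rho_*). \tag{4.5}$$

**Theorem 2.** *Assume* (A1)–(A3). *For every $P_0\in\mathcal D$ of trace $k$, both versions of Algorithm 1 satisfy*

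$$\big(\mathbb E\|\sin\Theta(V_j,V_*)\|_{\rm F}^2\big)^{1/2}\le\sqrt2\,q^jD_0\quad(j\ge1),\qquad q=\frac{\delta+3\sigma}{2(\delta+\sigma)}<1 .$$

*A cycle of version R uses at most $C(1+\omega/\delta)$ eigendecompositions in expectation. A cycle of version D uses at most $C(1+\omega/\delta)\log(2+\omega/\delta)$. The constant $C$ depends only on $\sigma/\delta$.*

*Proof.* The two counts are $3K+1$ and $mK+1$, which have the stated size.

Let $\mu$ be the midpoint of the gap of $H(V_*)$, and put

$$\varphi_*=M^\dagger(\rho_*-b)-\mu\mathbf 1,\qquad H_*=A(P_*)+\operatorname{Diag}\varphi_* .$$

By (A1), $H_*$ has no eigenvalue in $(-\delta/2,\delta/2)$. Hence $f(H_*)=P_*$, and by (2.1) the function

$$\mathcal B(H)=\operatorname{tr}F(H)+\operatorname{tr}(P_*H) \tag{4.6}$$

is nonnegative and vanishes at $H_*$. Define $\Delta(W,\varphi)\ge0$ by

$$\Delta(W,\varphi)^2=2\ell\Big(\mathcal B(W+\operatorname{Diag}\varphi)+\tfrac12\|\varphi-\varphi_*\|_M^2\Big).$$

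Because $M\varphi_*=\rho_*-b$, the difference $\Delta(W,\varphi)^2-2\ell\,G_W(\varphi)$ does not depend on $\varphi$. Thus Lemma 4 applies to $\Delta(W_j,\cdot)^2$.

For Hermitian $H$ and $Z$,

$$0\le\mathcal B(H+Z)\le\mathcal B(H)+\operatorname{tr}\big((P_*-f(H))Z\big)+\tfrac\ell2\|Z\|_{\rm F}^2 .$$

The choice $Z=(f(H)-P_*)/\ell$ gives $\|f(H)-P_*\|_{\rm F}^2\le2\ell\,\mathcal B(H)$. Substituting this back for general $Z$, we obtain

$$\|f(W+\operatorname{Diag}\varphi)-P_*\|_{\rm F}\le\Delta(W,\varphi),\qquad \Delta(W+Z,\varphi)\le\Delta(W,\varphi)+\ell\|Z\|_{\rm F}. \tag{4.7}$$

Since $\Delta(A(P_*),\varphi_*)=0$, (A2) and (4.7) imply

$$\Delta(W_j,\varphi_*)\le\sigma\ell\,\|P_j-P_*\|_{\rm F}. \tag{4.8}$$

Let $a_j$, $s_j$ and $t_j$ be the root mean squares of $\|P_j-P_*\|_{\rm F}$, $\Delta(W_j,\varphi_j)$ and $\Delta(W_j,\varphi_{j+1})$, respectively. Lemma 4, (4.7), (4.8) and $\sigma\ell<1$ give

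$$t_j\le\sigma\ell\,a_j+\eta s_j,\qquad a_{j+1}\le t_j,\qquad s_{j+1}\le t_j+\sigma\ell(a_j+a_{j+1})\le2t_j+a_j .$$

Note that $q=\sigma\ell+4\eta\ge\frac12$. Hence $a_j\le D$ and $s_j\le4D$ imply $a_{j+1}\le qD$ and $s_{j+1}\le(2q+1)D\le4qD$.

To start the induction, apply (4.2) to step 1 of the algorithm, with $\kappa=0$ and $\varphi=\varphi_*$. By (4.8) and $\ell\le2/\delta$,

$$s_0^2\le a_0^2+2\ell\theta\,(\rho_0-\rho_*)^{\rm T}M^\dagger(\rho_0-\rho_*)\le4D_0^2 .$$

Also $a_0\le D_0$. Therefore $a_j\le q^jD_0$ for all $j$.

Finally, $f$ is nonincreasing, so $V_jV_j^{\rm H}$ is a rank-$k$ orthogonal projector nearest to $P_j$ in the Frobenius norm. Hence $\|V_jV_j^{\rm H}-P_*\|_{\rm F}\le2\|P_j-P_*\|_{\rm F}$, which proves the theorem. □

For a neutral initial guess, the initial error per electron is also independent of $\|M^\dagger\|_2$.

**Corollary 1.** *Assume in addition that $b\in[0,1]^n$, and take $P_0=\operatorname{Diag}b$. Then*

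$$\frac1k\,\mathbb E\|\sin\Theta(V_j,V_*)\|_{\rm F}^2\le4\Big(1+\frac{\theta\|A(P_*)\|_2}\delta\Big)q^{2j}.$$

*Proof.* We have $\|P_0-P_*\|_{\rm F}^2\le2k$. Ky Fan's principle gives $\operatorname{tr}\big(H(V_*)(P_0-P_*)\big)\ge0$. Hence

$$(\rho_*-b)^{\rm T}M^\dagger(\rho_*-b)\le\operatorname{tr}\big(A(P_*)(P_0-P_*)\big)\le2k\|A(P_*)\|_2 .$$

Insert these two bounds in (4.5). □

**Remark 1.** The algorithm does not use $V_*$. Theorem 2 therefore implies that at most one solution subspace has gap at least $\delta$. This fails for $\sigma=\delta$, so the threshold in (A2) is sharp. To see it, take $n=2$, $k=1$, $b=\frac12\mathbf 1$ and $A(P)=-\sigma P$. Both vectors $(1,\pm1)^{\rm T}/\sqrt2$ solve (1.1), with gap $\sigma$.

## 5 Lower bounds

In this section $A$ is constant, so $\sigma=0$. Let $P[\varphi]=f(A+\operatorname{Diag}\varphi-\mu I)$, with $\mu$ chosen to make the trace equal to $k$. By monotonicity of $f$, this matrix does not depend on which such $\mu$ is used. If $A+\operatorname{Diag}\varphi$ has gap at least $\delta$, then $P[\varphi]$ is the projector onto its $k$ lowest eigenvectors, which we denote by $V[\varphi]$. The SCF residual is

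$$r(\varphi)=M^\dagger(\operatorname{diag}P[\varphi]-b)-\varphi .$$

### 5.1 Methods that combine residuals

Consider sequences of the form

$$\varphi_0=M^\dagger(\operatorname{diag}P_0-b),\qquad \varphi_{j+1}\in\varphi_0+\operatorname{span}\{\mathbf 1,r(\varphi_0),\dots,r(\varphi_j)\}. \tag{5.1}$$

This class contains damping with any step sizes. It also contains unpreconditioned Anderson, Pulay and Broyden mixing of the potential, with unlimited memory. Near the solution, the step $\mathcal S$ reduces to $\big((1+\theta)\psi+r(\psi)+\kappa w\big)/(1+\theta+\kappa)$ modulo $\mathbf 1$, so there Algorithm 1 also belongs to the class. The following proof realizes Nesterov's tridiagonal example [20] as a chain of two-site molecules.

**Theorem 3.** *Let $\omega>7\delta$ and $j_{\max}\ge1$. There is a problem (1.1) satisfying* (A1)–(A3), *with $A$ constant and banded and $M$ a weighted path Laplacian, and an initial projector $P_0$, with the following property. If a sequence (5.1) satisfies $\max_x(\varphi_j)_x-\min_x(\varphi_j)_x<\delta$ for all $j\le j_{\max}$, then*

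$$\|\sin\Theta(V[\varphi_j],V_*)\|_{\rm F}\ge c_0\,(1-7\delta/\omega)^jD_0\qquad(0\le j\le j_{\max}).$$

*Here $c_0>0$ depends only on $\omega/\delta$. The number $D_0>0$ and the oscillations of $\varphi_0$ and $\varphi_*$ can be made arbitrarily small.*

*Proof.* Let $k=j_{\max}+3$ and $n=2k$, and define $s>0$ by $\omega^2=2\delta^2(1+4s)$. Let $M$ be the Laplacian of the path in which the edge $\{x,x+1\}$ has resistance (inverse weight) $\delta$ for odd $x$ and $s\delta$ for even $x$. Partition the sites into the pairs

$$\{1,3\},\qquad\{2m-2,2m+1\}\quad(1<m<k),\qquad\{2k-2,2k\}.$$

For the $m$th pair $\{x,y\}$, with $x<y$, put $A_{xy}=A_{yx}=\delta$ and $a_m=(-1)^m(e_x-e_y)$. All other entries of $A$ are zero.

The paths joining consecutive pairs share exactly one even edge, and there are no other overlaps. Hence

$$\Gamma:=\big(a_m^{\rm T}M^\dagger a_{m'}\big)_{m,m'}=\delta(I+sT),$$

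where $T$ is the Laplacian of the unweighted path on $k$ vertices. Thus $\mathcal N_A(u)^2=2\delta\sum_m(a_m^{\rm T}u)^2\le2\delta\|\Gamma\|_2\|u\|_M^2$, and $\|T\|_2\le4$ gives (A3).

Let $b=\frac12\mathbf 1-\tau a_1$ with $\tau>0$ small, and let $P_0=P[0]$. If $\varphi$ has oscillation less than $\delta$, then every pair has exactly one occupied level and the gap exceeds $\delta$. Diagonalizing the $2\times2$ blocks gives

$$\operatorname{diag}P[\varphi]=\tfrac12\mathbf 1-\sum_mh(a_m^{\rm T}\varphi)\,a_m,\qquad h(t)=\frac t{2\sqrt{4\delta^2+t^2}} .$$

Use coordinates $\varphi=M^\dagger\sum_mc_ma_m$ modulo $\mathbf 1$. Then $\varphi_0$ has coordinates $\tau e_1$, and $r(\varphi)$ has coordinates $\tau e_1-h(\Gamma c)-c$, with $h$ applied entrywise. Since $\Gamma$ is tridiagonal, only the first $j+1$ coordinates of $\varphi_j$ can be nonzero. In particular, $\operatorname{diag}P[\varphi_j]$ equals $\frac12$ on pair $j+3$.

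By the implicit function theorem, the residual has a zero $c_*=\tau\bar c+O(\tau^2)$, where $(5I+sT)\bar c=4e_1$. For small $\tau$ this gives a solution satisfying (A1). Let $\zeta\in(0,1)$ solve $\zeta+\zeta^{-1}=2+5/s$. Then $\bar c_m$ is proportional to $\zeta^m+\zeta^{2k+1-m}$, and $\sum_m\bar c_m=\frac45$. For small $\tau$ it follows that

$$\|c_*\|_2\le\tau,\qquad (c_*)_m\ge\tfrac\tau2(1-\zeta)\zeta^{m-1}.$$

On pair $m\ge2$, the density $\rho_*$ differs from $\frac12$ by $|h((\Gamma c_*)_m)|=(c_*)_m$. Therefore

$$\|\sin\Theta(V[\varphi_j],V_*)\|_{\rm F}\ge\|P[\varphi_j]-P_*\|_2\ge\tfrac\tau2(1-\zeta)\zeta^{j+2}.$$

Between $P_0$ and $P_*$, the occupied vector of pair $m$ turns by an angle of at most $|(\Gamma c_*)_m|/(4\delta)$. Also $\rho_0-\rho_*=\sum_m(\tau e_1-c_*)_ma_m$. Hence $D_0^2\le\big((1+4s)^2+4\theta(1+4s)\big)\tau^2$. Finally,

$$\zeta=1-\frac2{1+\sqrt{1+4s/5}}\ge1-\frac{2\sqrt{10}\,\delta}\omega\ge1-\frac{7\delta}\omega .\qquad\square$$

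### 5.2 Fixed preconditioners

Let $S$ be symmetric positive definite on $\mathbf 1^\perp$. Consider the iteration

$$\varphi\ \mapsto\ \varphi+SMr(\varphi)\qquad\text{modulo }\mathbf 1. \tag{5.2}$$

Damping corresponds to $S=tM^\dagger$, and Kerker mixing to $S=t(M+cI)^{-1}$. We allow $S$ to be tuned to the problem, even with knowledge of the solution. As in the analysis of Cancès and Le Bris [7], two-cycles will arise from a functional of two consecutive states.

**Theorem 4.** *Let $M=L/\alpha$, where $\alpha>0$ and $L$ is the nearest-neighbor Laplacian on $(\mathbb Z/N\mathbb Z)^d$, $N\ge3$. Let $A$ be constant, assume* (A1) *and* (A3), *and suppose $\rho_*\in[\vartheta,1-\vartheta]^n$ with $\vartheta>0$. Then for every $S$, either (5.2) has an orbit of exact period two, or its Jacobian at $\varphi_*$ has spectral radius at least*

$$1-\frac{32\pi^2(1+\theta)\|H_*\|_2}{\alpha\vartheta^2N^2}.$$

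*Proof.* We work on $\mathbf 1^\perp$. With $\mathcal B$ from (4.6), put

$$g(u)=\min_{c\in\mathbb R}\mathcal B(H_*+\operatorname{Diag}u+cI),\qquad \mathcal G(u)=g(u)+\tfrac12\|u\|_M^2 .$$

An attained partial minimum of a differentiable convex function is convex and differentiable. Here $\nabla g(u)=\rho_*-\operatorname{diag}P[\varphi_*+u]$, which is bounded. In the variable $u=\varphi-\varphi_*$, iteration (5.2) reads $u\mapsto u-S\nabla\mathcal G(u)$.

For small $u$, the minimum defining $g$ is attained at $c=0$, and

$$\sum_xF(H_*+u_xI)_{xx}=-\operatorname{tr}\big(P_*(H_*+\operatorname{Diag}u)\big).$$

So $g$ is smooth near $0$, and Theorem 1 gives $0\le g(u)\le\frac\theta2\|u\|_M^2$ there. Consequently $Q=\nabla^2\mathcal G(0)$ satisfies $M\preceq Q\preceq(1+\theta)M$.

We may assume that the Jacobian $I-SQ$ has spectral radius less than one. Its eigenvalues are real. If $1-\epsilon$ is the largest, then

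$$\tfrac12M\prec S^{-1}\preceq\frac{1+\theta}\epsilon M . \tag{5.3}$$

Define the differentiable function

$$\Xi(v)=\min_u\tfrac12\big(\mathcal G(u+v)+\mathcal G(u-v)\big)-v^{\rm T}S^{-1}v .$$

At a critical point $v$, with minimizer $u$, we have $\nabla\mathcal G(u\pm v)=\pm2S^{-1}v$. The iteration then exchanges $u+v$ and $u-v$. Moreover $\Xi(0)=0$, and $\Xi(v)\to-\infty$ at infinity, by (5.3) and the linear growth of $g$. If there is no two-cycle, it follows that $\Xi\le0$ everywhere.

Let $\xi_x=\cos(2\pi x_1/N)$. Then $\xi\perp\mathbf 1$, $\|\xi\|_2^2=n/2$ and $\|\xi\|_M^2\le2\pi^2n/(\alpha N^2)$. Applying (2.1) with $P=\operatorname{Diag}(\rho_*\mp\vartheta\xi)\in\mathcal D$ gives $g(u)\ge\pm\vartheta\,\xi^{\rm T}u-n\|H_*\|_2$ for all $u$. Use the upper sign at $u+t\xi$ and the lower sign at $u-t\xi$. With (5.3), this yields

$$0\ge\Xi(t\xi)\ge\frac{t\vartheta n}2-n\|H_*\|_2-\frac{2\pi^2(1+\theta)n}{\alpha\epsilon N^2}\,t^2 .$$

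Maximizing over $t$ gives $\epsilon\le32\pi^2(1+\theta)\|H_*\|_2/(\alpha\vartheta^2N^2)$. □

**Example 1.** Let $N$ be even and $b=\frac12\mathbf 1$. Let $A$ have entries $\delta/2$ on a perfect matching of the grid edges, and zeros elsewhere. Then $H_*=A$, $\vartheta=\frac12$ and $\omega^2=\alpha\delta$. By Theorem 4, every globally convergent iteration (5.2) has local rate at least $1-O(N^{-2})$. The rate in Theorem 2 does not depend on $N$.

## 6 Applications

### 6.1 Discretized Kohn–Sham models

The Hamiltonian studied in [5, 17] is

$$H(V)=\tfrac12L+V_{\rm ion}+V_{\rm nl}+\alpha\operatorname{Diag}(L^\dagger\rho)+\operatorname{Diag}v_{\rm xc}(\rho),\qquad\rho=\operatorname{diag}(VV^{\rm H}), \tag{6.1}$$

with $\alpha=1$, a diagonal matrix $V_{\rm ion}$, and a nonlocal pseudopotential $V_{\rm nl}$.

If $L$ has null space $\operatorname{span}\{\mathbf 1\}$, then (6.1) has the form (1.1) with $M=L/\alpha$. If $L$ is positive definite, take $\alpha M=L-L\mathbf 1\mathbf 1^{\rm T}L/(\mathbf 1^{\rm T}L\mathbf 1)$. Then $\alpha\|u\|_M^2=\min_c(u+c\mathbf 1)^{\rm T}L(u+c\mathbf 1)$. The vectors $\alpha L^{-1}(\rho-b)$ and $M^\dagger(\rho-b)$ differ by a multiple of $\mathbf 1$, which affects neither eigenvectors nor gaps. In both cases $\alpha\operatorname{Diag}(L^\dagger b)$ is absorbed in $A$.

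In (A2) we may take $\sigma$ to be the Euclidean Lipschitz constant of $v_{\rm xc}$ on $[0,1]^n$. Assumption (A3) is verified as follows.

*Graph Laplacians.* Suppose $L$ is a connected weighted graph Laplacian, possibly with Dirichlet conditions. Then $\mathcal N_{L/2}(u)^2\le\alpha\|u\|_M^2$. So $\omega^2=\alpha$ when $V_{\rm nl}=0$.

*Plane waves.* On a periodic $d$-dimensional grid of unit spacing, let $L$ have symbol $l(\xi)=|\xi|^2$ for $\xi\in[-\pi,\pi]^d$. Since $\sqrt l$ is the distance to $0$ on the torus, $|l(\xi+\xi')-l(\xi)|\le2\pi\sqrt d\,|\xi'|$. Computing the commutator in the Fourier basis gives

$$\sum_{x,y}|\tfrac12L_{xy}|^2(u_x-u_y)^2=\tfrac14\big\|[L,\operatorname{Diag}u]\big\|_{\rm F}^2\le\pi^2d\;u^{\rm T}Lu .$$

So $\omega^2=\pi^2d\,\alpha/\delta$ when $V_{\rm nl}=0$.

*Nonlocal terms.* On such a grid, both the plane-wave and the nearest-neighbor Laplacian satisfy $\sum_x(u_{x+z}-u_x)^2\le|z|^2u^{\rm T}Lu$. Hence, if $|Z_{x,x+z}|\le c_z$,

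$$\sum_{x,y}|Z_{xy}|^a(u_x-u_y)^2\le\Big(\sum_zc_z^a|z|^2\Big)u^{\rm T}Lu,\qquad a=1,2 .$$

A pseudopotential with bounded range and entries therefore changes $\omega$ by a size-independent amount. So does a short-range exchange term $Z_{xy}=-c_{x-y}P_{xy}$, which also adds $\max_zc_z$ to $\sigma$.

We can now compare with [5, section 5.1]. Both the local and the global conditions there require a gap larger than $\|L^\dagger\|_2$. On a periodic grid of side $N$, this norm is at least $N^2/(4\pi^2)$. The global result also requires the gap at every iterate. Theorem 2 requires only $\delta>\sigma$, with $\delta$ the gap at the solution. For a graph Laplacian with $\alpha=1$, $V_{\rm nl}=0$ and $\sigma\le\delta/2$, it gives $O((1+1/\delta)\log(1/\varepsilon))$ expected eigendecompositions, with an absolute constant. The results of [5] concern the plain iteration and also yield existence, which we assume. Theorem 4 explains why a different iteration is needed for large systems.

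### 6.2 Mesh refinement

In atomic units on a three-dimensional grid of spacing $h$, one has $\alpha=4\pi/h^3$. The value $\omega^2=\alpha$ then grows under refinement. For the model without exchange-correlation, a bound on the potentials removes this growth.

**Theorem 5.** *Let $L=-\Delta_h$ be the seven-point Laplacian on a periodic grid with spacing $h$ and $N\ge3$ points per side. Let $M=h^3L/(4\pi)$, and let $A=\frac12L+\operatorname{Diag}v$ be constant. Assume* (A1), *and let*

$$R\ge\max\{\delta,\ \|v\|_\infty,\ \|\varphi_*\|_\infty,\ (Nh)^{-2}\},\qquad\mathcal C=[-R,R]^n .$$

*Modify Algorithm 1 by minimizing (4.1) over $\mathcal C$. Replace the input potential in step 1, and each $\psi_0$, by a $\|\cdot\|_M$-nearest point of $\mathcal C$. Then the conclusions of Theorem 2 hold with $\omega^2=64\pi e^9R^{3/2}$, uniformly in $h$ and $N$.*

*Proof.* Let $\psi,\varphi\in\mathcal C$. Follow the proof of the first bound in Theorem 1 with $H=A+\operatorname{Diag}\psi$ and $u=\varphi-\psi$. In the original units, every matrix to which Lemma 1 is applied has the form $B=\frac12L+\operatorname{Diag}v'$ with $v'\ge-6R$.

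Let $\Pi$ be the spectral projector of $B$ for $(-\infty,\frac52\delta]$. Then $\Pi\preceq e^{5/2}e^{-B/R}$. Since $e^{-tL}$ has nonnegative entries, the Lie product formula gives

$$\Pi_{xx}\le e^9\big(e^{-L/(2R)}\big)_{xx}\le e^9\Big(\frac1N\sum_{j\in\mathbb Z}e^{-8j^2/(RN^2h^2)}\Big)^3\le8e^9h^3R^{3/2}=:\bar\rho .$$

With $g$ as in Step 3 of that proof, $0\preceq f(B)\preceq\Pi$ and $0\preceq\frac52I-g(B/\delta)\preceq5\Pi$. Only off-diagonal entries of $f(B)$ and $g(B/\delta)$ enter Lemma 1. They were bounded there by $1$ and $\frac52$, and they are now bounded by $\bar\rho$ and $5\bar\rho$. The first bound in (3.1) thus gains a factor $2\bar\rho$. Since $\mathcal N_A(u)^2=4\pi h^{-3}\|u\|_M^2$, (4.3) holds on $\mathcal C$ with the stated $\omega$.

Now take all minima in section 4 over the convex set $\mathcal C$, which contains $\varphi_*$. The strong convexity inequalities remain valid. Projection onto $\mathcal C$ does not increase the $\|\cdot\|_M$-distance to $\psi_\infty$ or to $\varphi_*$. The proofs of Lemma 4 and Theorem 2 therefore apply unchanged. □

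## 7 Concluding remarks

Under a locality bound, a gap at the solution that exceeds the Lipschitz constant of the non-Coulomb terms suffices for global linear convergence at a size-independent rate. The cost per digit is of order $1+\omega/\delta$. If $\omega$ is read as a plasma frequency, this is the square root of Penn's estimate $1+\omega^2/\delta^2$ for the dielectric constant [22]. It is the order that Krylov methods would give for a linear problem with that condition number.

The results have several limits. We count eigendecompositions, which may involve more than $k$ eigenpairs, and we assume that these and the semilinear problems (4.1) are solved exactly. The algorithm needs valid bounds $\delta,\sigma,\omega$. Its constants are conservative, and we have not tested it numerically. Theorem 3 establishes optimality only within the class (5.1), for iterates near the solution. Problems with $\sigma\ge\delta$ are not covered, and Remark 1 shows that they can have several solutions with the same gap.
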